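Claude

*Autonomous unpublished manuscript*

*Research article*

# Linear distance estimates for Caputo fractional control systems with running state constraints

**Abstract:** We ask how much the control of a Caputo system of order $\alpha\in(0,1)$ must be changed when its trajectory violates a running state constraint by $\epsilon$. Suppose that the constraint set is closed and convex, that the dynamics is Lipschitz in the state and uniformly continuous in time, and that some convexified velocity points strictly inward at each boundary point. We prove that a feasible trajectory within distance $C\epsilon$ is obtained by changing the control on a set of measure at most $C\epsilon$. The constraint set may have corners, where the same statement for ordinary differential equations is false. Under a Dini condition at the initial time, we bound this measure uniformly in $\alpha\in[1/2,1)$ by $C\epsilon\min\{(1-\alpha)^{-1},\ln(1/\epsilon)\}$ for small $\epsilon$, and the bound is sharp. On nonconvex sets memory has the opposite effect. Every nonconvex, compact, connected smooth domain carries a strictly inward pointing system with no feasible trajectory from some interior point. For semiconvex constraints, the linear estimate is restored by an explicit inward margin, which is optimal up to an absolute factor. The terminal state is free throughout.

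**Keywords:** fractional optimal control; running state constraints; neighboring feasible trajectories; spike variation; exact penalization

**Mathematics Subject Classification:** 26A33, 34A08, 49J21, 49K40

## 1. Introduction

The state of a Caputo system depends on the whole history of its velocity, so a control action taken at one time affects a state constraint at all later times. Maximum principles for such systems were obtained by Bergounioux and Bourdin [2] under terminal constraints, and by Moon [1] under terminal and running constraints; see [3] for singular Volterra equations.

The proof in [1] penalizes the uniform violation of the running constraint. It measures changes of the control by the Ekeland metric $\tilde d(u,u')=|\{t:u(t)\ne u'(t)\}|$, and produces them by spike variations on finely scattered sets. The penalty and the metric give two meanings to "almost feasible", and they are not compared there. This leads to our question:

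*If a trajectory violates the running constraint by $\epsilon$, on how large a set of times must its control be changed to make it feasible?*

For $\alpha=1$ this is the subject of neighboring feasible trajectory theorems, which go back to Soner's inward pointing condition [4]; see also [5]. With one smooth constraint, convex or not, the distance to the feasible trajectories is $O(\epsilon)$ in $W^{1,1}$. Bettiol, Bressan and Vinter [6] showed that this fails at a corner. The sharp order is then $\epsilon\ln(1/\epsilon)$, as proved for cones in [7] and for autonomous systems on compact convex sets by Bressan and Facchi [8]. Even the linear estimate in the uniform norm can fail when the dynamics is only continuous in time [9]. Linear estimates at corners are available under a stronger inward pointing condition [10].

For $\alpha<1$, viability has been studied through tangency conditions [11, 12]. Convex functions satisfy a one-sided chain rule [13], and constraints between sampling times have been handled for linear systems by polytopic approximation [14]. We know of no distance estimate in the fractional setting.

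We show that corners and convexity exchange their roles when $\alpha<1$. Let the dynamics be Lipschitz in the state and uniformly continuous in time, and let the constraint set be closed and convex. Then the usual inward pointing condition gives a linear estimate, both in the uniform norm and in the Ekeland metric, whatever the corners (Corollary 5.1). Among smooth, compact, connected domains, only the convex ones have this property for all systems (Theorem 5.2).

Our main result, Theorem 5.1, also covers semiconvex and moving constraints, provided that the inward speed exceeds an explicit margin. It allows dynamics that are measurable in time, provided that they are continuous at the initial time or that the initial state is strictly feasible. For convex constraints and a Dini condition at the initial time, it gives a bound that is uniform as $\alpha\uparrow1$ and tends to the order found in [8]. Section 6 shows that this bound is sharp, that the margin has the right size, and that continuity at the initial time cannot simply be omitted. For problems with free terminal state we deduce exact penalization, Lipschitz continuity of the value, and an error bound for constraints imposed on a grid (Corollary 5.2).

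The proof combines two corrections. The first contracts the trajectory toward an inward ray, and pays for this with averages of earlier velocities. For $\alpha=1$, this idea is to our knowledge due to [7, 8]. The second is an exponentially growing inward variation, also a familiar classical device. Two points are specific to $\alpha<1$: the errors of the first correction do not accumulate across time scales, and the second must overcome a pull toward the entire past of the trajectory. The maximum principle of [1] is not used.

Sections 2 and 3 fix the notation and the problem, and Section 4 contains two representation formulas. The main results are stated in Section 5, tested on examples in Section 6, and proved in Section 7. Section 8 concludes, and Appendix A contains a spike variation lemma.

## 2. Preliminaries on fractional calculus

Fix $T>0$ and $\alpha\in(0,1)$. Put

$$
k(t):=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad I^\alpha\zeta(t):=\int_0^tk(t-s)\zeta(s)\,ds,\qquad a(t):=I^\alpha1(t)=\frac{t^\alpha}{\Gamma(1+\alpha)}.
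$$

We have $t^\alpha\le a(t)\le2t^\alpha$. The relation ${}^CD^\alpha X=\zeta$ means $X=X(0)+I^\alpha\zeta$. If $X$ is absolutely continuous, then ${}^CD^\alpha X=I^{1-\alpha}X'$. We use the standard facts [15]

$$
|I^\alpha\zeta(t)-I^\alpha\zeta(s)|\le2\|\zeta\|_\infty\,a(|t-s|),\qquad I^\alpha[t^{\sigma}]=\frac{\Gamma(1+\sigma)}{\Gamma(1+\sigma+\alpha)}\,t^{\sigma+\alpha}\quad(\operatorname{Re}\sigma>-1). \tag{2.1}
$$

**Lemma 2.1** ([16, Corollary 2]). *If $y\ge0$ is bounded and measurable, $b\ge0$ is nondecreasing, and $y\le b+LI^\alpha y$, then $y(t)\le b(t)E_\alpha(Lt^\alpha)$, where $E_\alpha$ is the Mittag-Leffler function.*

## 3. State-constrained fractional control system

Let $\mathcal X_0\subset\mathbb R^n$ be a compact set of initial states. For measurable controls $u:[0,T]\to U$, consider

$$
{}^CD^\alpha X(t)=f(t,X(t),u(t)),\qquad X(0)\in\mathcal X_0, \tag{3.1}
$$

with the running constraint

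$$
G_i(t,X(t))\le0,\qquad t\in[0,T],\ i\in\mathcal I. \tag{3.2}
$$

A solution pair $(X,u)$ of (3.1) is a *process*. It is *feasible* if (3.2) holds.

**Assumption 3.1.** $U$ is a separable metric space. The map $f$ is measurable in $t$, continuous in $u$, and Lipschitz in $x$ with constant $L$. Moreover $|f(t,0,u)|\le L$.

By the contraction argument of [1, Appendix A], each initial state and control determine one trajectory. By Lemma 2.1, all trajectories stay in a closed ball $\mathcal B$. Let $M>0$ bound $|f|$ on $[0,T]\times\mathcal B\times U$, and set

$$
\omega(t):=\sup\{|f(s,x,u)-f(0,x,u)|:\ s\le t,\ x\in\mathcal B,\ u\in U\}.
$$

**Assumption 3.2.** $\mathcal I$ is a compact metric space, and $G_i(t,x)$ and $\partial_xG_i(t,x)$ are jointly continuous in $(i,t,x)$. There are $\kappa,\kappa_0\ge0$ such that, for all $i$, all $s\le t$ and all $x,y\in\mathcal B$,

$$
G_i(s,y)\ge G_i(t,x)+\partial_xG_i(t,x)(y-x)-\tfrac\kappa2|y-x|^2-\kappa_0(t-s). \tag{3.3}
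$$

Inequality (3.3) holds if $\partial_xG_i$ is Lipschitz in $x$ and $G_i$ is Lipschitz in $t$, uniformly in $i$. For convex, time-independent constraints we may take $\kappa=\kappa_0=0$.

Write $g:=\max_iG_i$, and define the violation by

$$
d(X;t):=\max_{s\le t}g(s,X(s))^+,\qquad d(X):=d(X;T).
$$

For finite $\mathcal I$, the quantity $d(X)$ is comparable to the penalty term for the running constraint in [1, (7.5)]. Define the *memory margin*

$$
\mathfrak m:=\frac{4\kappa M^2T^\alpha}{\Gamma(1+\alpha)^2\,\Gamma(1-\alpha)}+\frac{\kappa_0T^{1-\alpha}}{\Gamma(2-\alpha)}. \tag{3.4}
$$

**Assumption 3.3.** There is $\eta>0$ with the following property. For each $(t,x)\in[0,T]\times\mathcal B$ with $g(t,x)\le\eta$, some $w\in\operatorname{co}f(t,x,U)$ satisfies

$$
\partial_xG_i(t,x)\,w<-\mathfrak m-\eta\quad\text{for all $i$ with } G_i(t,x)\ge-\eta. \tag{3.5}
$$

**Remark 3.1.** If $f$ is continuous in $t$, it is enough to have, at each $(t,x)$ with $g(t,x)=0$, a vector $w\in\operatorname{co}f(t,x,U)$ with $\partial_xG_i(t,x)w<-\mathfrak m$ for all active $i$.

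Indeed, suppose that Assumption 3.3 fails for $\eta=1/j$ at points $(t_j,x_j)\to(t,x)$. Then $g(t,x)=0$. Evaluate the convex combination that defines $w$ at $(t_j,x_j)$. It violates (3.5) for some index $i_j$, and any limit point of $(i_j)$ is an active index that contradicts the choice of $w$.

## 4. Representation results on fractional integrals

For $h>0$, define the probability density

$$
p_h(r):=\frac{\sin\pi\alpha}{\pi}\,\frac{h^\alpha}{r\,(r-h)^\alpha},\qquad r>h.
$$

It is the classical first passage density of the stable subordinator [17, Chapter III]. The following lemma says that, without its recent velocity, the state would be an average of its past.

**Lemma 4.1.** *(i) Let $X=x_0+I^\alpha\zeta$ with $\zeta$ bounded, and put $X(s)=x_0$ for $s<0$. For $0<h\le t$,*

$$
X(t)=\int_h^\infty X(t-r)\,p_h(r)\,dr+I^\alpha[\mathbb 1_{(t-h,t]}\zeta](t). \tag{4.1}
$$

*(ii) Let $\varrho\ge0$ be bounded and measurable, with $\varrho(r)=O(r^\gamma)$ at $0$ for some $\gamma>\alpha$. Then*

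$$
\lim_{h\downarrow0}\frac1{a(h)}\int_h^\infty\varrho\,p_h\,dr=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{\varrho(r)}{r^{1+\alpha}}\,dr .
$$

*Proof.* (i) We may take $x_0=0$. For $\sigma>h$, use the beta integral

$$
\int_0^1\frac{y^{\alpha-1}(1-y)^{-\alpha}}{\sigma(1-y)+hy}\,dy=\frac{\pi}{\sin\pi\alpha}\,\sigma^{\alpha-1}h^{-\alpha}.
$$

With $r=\sigma(1-y)+hy$, it gives $\int_h^\sigma k(\sigma-r)p_h(r)\,dr=k(\sigma)$. By Fubini's theorem, the integral in (4.1) therefore equals $\int_0^{t-h}k(t-s)\zeta(s)\,ds$.

(ii) We have $p_h(r)/a(h)=\frac{\alpha}{\Gamma(1-\alpha)}r^{-1}(r-h)^{-\alpha}$. The range $r<2h$ contributes $O(h^{\gamma-\alpha})$, and dominated convergence applies on the rest. ∎

The second lemma concerns multiplication of a trajectory by a decreasing factor. For $z_*>0$, put

$$
\chi:=\min\{1,z_*/a\},\qquad z:=\chi a=\min\{a,z_*\},
$$

$$
\mathcal K\zeta(t):=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^t\frac{\chi(s)-\chi(t)}{(t-s)^{1+\alpha}}\,I^\alpha\zeta(s)\,ds .
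$$

The operator $\mathcal K$ preserves positivity, and $\mathcal K\zeta(t)$ depends only on $\zeta|_{[0,t]}$.

**Lemma 4.2.** *For bounded $\zeta$, the following hold:*

*(i) $\chi\,I^\alpha\zeta=I^\alpha[\chi\zeta-\mathcal K\zeta]$;*

*(ii) $0\le\mathcal K1\le\chi$ almost everywhere;*

*(iii) $I^\alpha\chi\le\dfrac{\pi\alpha}{\sin\pi\alpha}\,z$.*

*Proof.* (i) If $y$ is Lipschitz and $y(0)=0$, integration by parts gives Marchaud's formula

$$
{}^CD^\alpha y(t)=\frac{y(t)}{\Gamma(1-\alpha)t^\alpha}+\frac{\alpha}{\Gamma(1-\alpha)}\int_0^t\frac{y(t)-y(s)}{(t-s)^{1+\alpha}}\,ds .
$$

For smooth $\zeta$ vanishing near $0$, apply it to $y=I^\alpha\zeta$ and to $\chi y$. This yields ${}^CD^\alpha(\chi y)=\chi\zeta-\mathcal K\zeta$. Since $\chi$ is Lipschitz, both sides of (i) are bounded operators on $L^1$, and the general case follows by density.

(ii) Taking $\zeta=1$ in (i) gives $\chi-\mathcal K1={}^CD^\alpha z=I^{1-\alpha}z'\ge0$.

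(iii) We have $I^\alpha\chi\le a$. By (2.1), also $I^\alpha\chi\le z_*I^\alpha[1/a]=z_*\Gamma(1+\alpha)\Gamma(1-\alpha)$. Finally, $\Gamma(1+\alpha)\Gamma(1-\alpha)=\pi\alpha/\sin\pi\alpha\ge1$. ∎

## 5. Main result: Linear distance estimates

Define

$$
\Lambda_\alpha(\epsilon):=\int_0^T\min\{1,\epsilon t^{-\alpha}\}\,dt\le\frac{T^{1-\alpha}}{1-\alpha}\,\epsilon .
$$

**Theorem 5.1.** *Let $\alpha\in(0,1)$ and let Assumptions 3.1–3.3 hold.*

*(i) Suppose that $\omega(t)\to0$ as $t\downarrow0$, or that $g(0,\cdot)<0$ on $\mathcal X_0$. Then there is a constant $C$ with the following property. Let $(\hat X,\hat u)$ be a process, let $x_0\in\mathcal X_0$ satisfy $g(0,x_0)\le0$, and let $\epsilon>0$ satisfy*

$$
d(\hat X)+|x_0-\hat X(0)|\le\epsilon .
$$

*Then there is a process $(X,u)$ with $X(0)=x_0$ and $g(t,X(t))<0$ on $(0,T]$ such that*

$$
\|X-\hat X\|_\infty+\tilde d(u,\hat u)\le C\epsilon. \tag{5.1}
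$$

*(ii) Suppose that $\kappa=\kappa_0=0$, that $\int_0^T\omega(t)\,dt/t<\infty$, and that $\mathcal B$ is chosen to serve for all $\alpha\in[1/2,1)$. Then the process in (i) can be chosen so that*

$$
\|X-\hat X\|_\infty\le C\epsilon,\qquad\tilde d(u,\hat u)\le C\Lambda_\alpha(\epsilon), \tag{5.2}
$$

*with $C$ independent of $\alpha\in[1/2,1)$.*

**Remark 5.1.** Estimate (5.1) implies $\|{}^CD^\alpha X-{}^CD^\alpha\hat X\|_{L^1}\le C\epsilon$, the fractional form of a linear $W^{1,1}$ estimate. For $T=1$ and $\epsilon\le1/2$,

$$
\Lambda_\alpha(\epsilon)=\epsilon^{1/\alpha}+\epsilon\,\frac{1-\epsilon^{(1-\alpha)/\alpha}}{1-\alpha}.
$$

This is comparable to $\epsilon\min\{(1-\alpha)^{-1},\ln(1/\epsilon)\}$, uniformly in $\alpha\in[1/2,1)$. As $\alpha\uparrow1$, it tends to $\epsilon(1+\ln(1/\epsilon))$, the order in [8].

Let $T_K(x)$ denote the tangent cone to a convex set $K$ at $x$.

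**Corollary 5.1.** *Let $K\subset\mathbb R^n$ be closed and convex. Let Assumption 3.1 hold, with $f$ continuous in $t$ uniformly on $\mathcal B\times U$. Suppose that*

$$
\operatorname{co}f(t,x,U)\cap\operatorname{int}T_K(x)\ne\emptyset\qquad\text{for all }t\in[0,T],\ x\in\partial K .
$$

*Then there is $C$ such that the following holds. For every process $(\hat X,\hat u)$ with $\hat X(0)\in K$ and every $\epsilon>0$ with $\max_t\operatorname{dist}(\hat X(t),K)\le\epsilon$, some process $(X,u)$ with the same initial state lies in $\operatorname{int}K$ for $t>0$ and satisfies (5.1).*

Convexity cannot be removed from this corollary.

**Theorem 5.2.** *Let $\alpha\in(0,1)$ and $T>0$. Let $K=\{G\le0\}\subset\mathbb R^n$ be compact, connected and not convex, where $G$ is smooth and $\nabla G\ne0$ on $\{G=0\}$. Then there are $f_0\in C_c^\infty(\mathbb R^n;\mathbb R^n)$, $r>0$ and $x_0\in\operatorname{int}K$ such that the system ${}^CD^\alpha X=f_0(X)+u$, $|u|\le r$, has both of the following properties:*

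*(i) $\langle\nabla G(x),f_0(x)+u\rangle<0$ for all $x\in\partial K$ and all $|u|\le r$;*

*(ii) every trajectory starting at $x_0$ satisfies $X(T)\notin K$.*

Finally, consider the cost of [1],

$$
J(X,u)=I^\beta[l(\cdot,X,u)](T)+m(X(0),X(T)),\qquad\beta\ge1 .
$$

We assume that $l$ is measurable, bounded and uniformly Lipschitz in $x$ on $[0,T]\times\mathcal B\times U$, and that $m$ is Lipschitz on $\mathcal B^2$. Let $W(x_0)$ be the infimum of $J$ over feasible processes starting at $x_0$, with free terminal state.

**Corollary 5.2.** *Under the hypotheses of Theorem 5.1(i), there is $C$ such that the following hold on $\{x_0\in\mathcal X_0:g(0,x_0)\le0\}$:*

*(i) $W(x_0)=\inf\{J(X,u)+C\,d(X)\}$, the infimum being over all processes starting at $x_0$;*

*(ii) $W$ is finite and Lipschitz;*

*(iii) imposing (3.2) only on a grid of mesh $h\le1$ lowers $W$ by at most $Ch^\alpha$.*

Part (iii) concerns the discretization that corresponds to a multiplier with finitely many atoms, the form used in [1, Section 6].

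## 6. Examples: Sharpness of the estimates

### 6.1. Dependence on the order

This example adapts the zigzag construction of [6]. Take $T=1$ and

$$
{}^CD^\alpha X_1=1,\qquad{}^CD^\alpha X_2=u\in[-M_0,M_0],\qquad X(0)=0,\qquad\pm X_2-X_1\le0 .
$$

The hypotheses of Theorem 5.1(ii) hold, with $w=(1,0)$.

**Proposition 6.1.** *There are absolute constants $M_0,c>0$ with the following property. For all $\alpha\in[1/2,1)$ and $0<\epsilon\le1/2$, some process with $d(\hat X)\le\epsilon$ satisfies $\tilde d(u,\hat u)\ge c\Lambda_\alpha(\epsilon)$ for every feasible process $(X,u)$.*

*Proof.* Fix a smooth $\varphi:(0,\infty)\to[-1,1]$ with $\varphi(t/2)=-\varphi(t)$ and $\varphi=1$ on $[1,3/2]$. Put

$$
\hat X_1=a,\qquad\hat X_2=(a+\min\{a,\epsilon\})\varphi .
$$

Then $|\hat X_2'|\le M_0k$ for an absolute constant $M_0$. Since $I^{1-\alpha}k=1$, the control $\hat u=I^{1-\alpha}\hat X_2'$ is admissible. Clearly $d(\hat X)\le\epsilon$.

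Let $q\ge1$ be the largest integer with $2^{-q\alpha}\ge\epsilon$. If $X$ is feasible, then $(-1)^j(\hat X_2-X_2)\ge\epsilon$ on $2^{-j}[1,3/2]$ for $1\le j\le q$.

Fix $\psi\in C_c^\infty(1,3/2)$ with $\psi\ge0$ and $\int\psi=1$, and set $P(s)=\int_0^\infty k(r)\psi(s+r)\,dr$. Multiply the $j$th inequality by $2^{j\alpha}\psi(2^jt)$, integrate, and sum. By Fubini's theorem,

$$
\epsilon\sum_{j=1}^q2^{-j(1-\alpha)}\le\int_0^1(\hat u-u)(s)\sum_{j=1}^q(-1)^jP(2^js)\,ds .
$$

The alternating sum is bounded by the supremum of $|P|$ plus the total variation of $P$ on $[0,\infty)$. Both are bounded uniformly in $\alpha$, so the right side is at most $C\tilde d(u,\hat u)$. On the other hand, since $2^{-q\alpha}\le2\epsilon$,

$$
\Lambda_\alpha(\epsilon)\le2^{-q}+\epsilon\sum_{j=1}^q2^{-j(1-\alpha)}\le3\epsilon\sum_{j=1}^q2^{-j(1-\alpha)} .
$$

The claim follows. ∎

### 6.2. Size of the memory margin

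Take $G(x)=-x_2-\frac\kappa2x_1^2$ and the uncontrolled field $f(x)=(1,\sigma-\kappa x_1)$, with $\sigma>0$. Then $\partial_xG\,f=-\sigma$ everywhere. By (2.1), the trajectory from the origin satisfies

$$
G(X(t))=a(t)\,(c_\alpha\kappa t^\alpha-\sigma),\qquad c_\alpha:=\frac1{2\Gamma(1+\alpha)}\Big(\frac{2\Gamma(1+\alpha)^2}{\Gamma(1+2\alpha)}-1\Big).
$$

The function $\ln\Gamma(1+2\alpha)-2\ln\Gamma(1+\alpha)$ has positive derivative on $(0,1]$ and equals $\ln2$ at $\alpha=1$. Hence $c_\alpha\ge c(1-\alpha)$ for an absolute constant $c>0$. No feasible process exists if $\sigma<c(1-\alpha)\kappa T^\alpha$. For small $\kappa$ and $\sigma$ we may take $M\le2$, and then $\mathfrak m\le C(1-\alpha)\kappa T^\alpha$ with $C$ absolute.

Likewise, for $G=x+\kappa_0t$, $f=-\sigma$ and $X(0)=0$, feasibility requires $\sigma\ge\Gamma(1+\alpha)\kappa_0T^{1-\alpha}$. Thus neither term of (3.4) can be reduced by more than an absolute factor.

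### 6.3. A discontinuity at the initial time

**Proposition 6.2.** *Let $\alpha,\theta\in(0,1)$. There is a system in $\mathbb R^3$ that satisfies Assumptions 3.1–3.3 with $\kappa=\kappa_0=0$, has $f$ smooth for $t>0$, and has the following property. Some trajectories $\hat X^j$ from a feasible initial state satisfy $d(\hat X^j)\le\epsilon_j\to0$, while for large $j$ every feasible trajectory from that state satisfies $\|X-\hat X^j\|_\infty\ge\epsilon_j^{\theta}$.*

*Proof.* Choose $\gamma\in(0,\alpha)$ with $1-\gamma/\alpha<\theta$. Euler's product for the Gamma function gives

$$
\Theta(\zeta):=\frac{\Gamma(1+\alpha+\zeta)\Gamma(1+\gamma-\alpha+\zeta)}{\Gamma(1+\zeta)\Gamma(1+\gamma+\zeta)}=\prod_{j\ge1}\Big(1+\frac{\alpha(\alpha-\gamma)}{(j+\alpha+\zeta)(j+\gamma-\alpha+\zeta)}\Big).
$$

Therefore $|\Theta(\mathrm i)|<\Theta(0)$. Put $c_0=\Gamma(1+\gamma-\alpha)/\Gamma(1+\gamma)$, and fix $\sigma>0$ with $2\sigma c_0\le\Theta(0)-|\Theta(\mathrm i)|$.

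Let $T=1$ and $\tau_j=2^{-j!}$. Fix a nonzero $\psi\in C_c^\infty(1,2)$ with $0\le\psi\le1$, and set

$$
b(t)=\delta\sum_{j\ge2}\tau_j^\alpha\psi(t/\tau_j).
$$

Since $|b'|\le C\delta k$, we can fix $\delta\in(0,1]$ such that $|{}^CD^\alpha b|\le\sigma$. In $\mathbb R\times\mathbb C$, define

$$
\Xi(t)=(t^\alpha-b(t),\,t^{\alpha+\mathrm i}),\qquad\xi={}^CD^\alpha\Xi=\Big(\Gamma(1+\alpha)-{}^CD^\alpha b,\ \frac{\Gamma(1+\alpha+\mathrm i)}{\Gamma(1+\mathrm i)}t^{\mathrm i}\Big),
$$

with $\xi(0):=0$. Consider

$$
f(t,u)=(1-u)\xi(t)+u\,(\sigma,0),\quad u\in[0,1],\qquad G_\phi(x)=\operatorname{Re}(e^{-\mathrm i\phi}x_2)-x_1,\quad\phi\in[0,2\pi],
$$

with initial state $0$. Here $g(x)=|x_2|-x_1$, and Assumption 3.3 holds with $w=(\sigma,0)$.

For $j\ge3$, let $S=\tau_{j-1}$ and $\epsilon_j=\tau_j^\alpha$, and let $\hat X^j$ be the trajectory of the control $\mathbb 1_{(S,1]}$. On $[0,S]$ it equals $\Xi$, so its violation there is at most $\epsilon_j$. The same bound holds after $S$, by (4.1) and the convexity of $g$.

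Let $(X,u)$ be feasible, and define on $[0,\infty)$

$$
Z=I^\alpha\big[\mathbb 1_{[0,S]}\,u\,((\sigma,0)-\xi)\big],\qquad y(t)=\operatorname{Re}(t^{-\mathrm i}Z_2(t))-Z_1(t).
$$

On $[0,S]$ we have $Z=X-\Xi$, so feasibility gives $y\le-b$. For $t>S$, formula (4.1) gives $|y(t)|\le\sqrt2\,\|X-\hat X^j\|_\infty$.

For $\operatorname{Re}\zeta>0$ we have $\int_s^\infty t^{-1-\zeta}k(t-s)\,dt=\frac{\Gamma(1+\zeta-\alpha)}{\Gamma(1+\zeta)}s^{\alpha-1-\zeta}$. Use this with $\zeta=\gamma$ and $\zeta=\gamma+\mathrm i$. Fubini's theorem applies because $\gamma<\alpha$, and it gives

$$
\int_0^\infty\frac{y(t)}{t^{1+\gamma}}\,dt=\int_0^Su(s)\,s^{\alpha-1-\gamma}\Big[\Theta(0)-\operatorname{Re}\Theta(\mathrm i)-c_0\big(\sigma+{}^CD^\alpha b(s)\big)\Big]ds\ge0 .
$$

Consequently,

$$
\frac{\sqrt2}{\gamma S^\gamma}\,\|X-\hat X^j\|_\infty\ge\int_0^S\frac{b(t)}{t^{1+\gamma}}\,dt\ge c\,\tau_j^{\alpha-\gamma}.
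$$

Since $S=\tau_j^{1/j}$, we obtain $\|X-\hat X^j\|_\infty\ge c\,\epsilon_j^{1-\gamma/\alpha+\gamma/(j\alpha)}$. This exceeds $\epsilon_j^\theta$ for large $j$. ∎

## 7. Proof of the main results

### 7.1. Spike variation and notation

Let $C_G:=1+\max|\partial_xG_i|$, the maximum being over $\mathcal I\times[0,T]\times\mathcal B$. In Sections 7.2 and 7.3, $(\hat X,\hat u)$ is a process starting at a point $x_0$ with $g(0,x_0)\le0$, and $\hat v:=f(\cdot,\hat X,\hat u)$. Constants do not depend on this process.

Take finitely many controls $u_j$, measurable weights $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$, and any $\delta>0$. Lemma A.1 gives a control $u$ with $\tilde d(u,\hat u)\le\int_0^T\sum_j\lambda_j\,dt$. Let $X$ be its trajectory from $x_0$, and put $Z:=X-\hat X$. By that lemma and the Lipschitz continuity of $f$,

$$
Z=I^\alpha\Big[\sum_j\lambda_j\big(f(\cdot,\hat X,u_j)-\hat v\big)\Big]+R,\qquad|R|\le\delta a+LI^\alpha|Z|. \tag{7.1}
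$$

### 7.2. Variational analysis I: The initial layer

**Proposition 7.1.** *Suppose that $\omega(t)\to0$ as $t\downarrow0$. There are $t_1\in(0,T]$ and $C$ with the following property. If $\epsilon>0$ and $d(\hat X)\le\epsilon$, then some process $(X,u)$ from $x_0$ satisfies*

$$
d(X;t_1)=0,\qquad\|X-\hat X\|_\infty\le C\epsilon,\qquad\tilde d(u,\hat u)\le C\Lambda_\alpha(\epsilon).
$$

*Proof.* Let $\chi$, $z$ and $\mathcal K$ be as in Lemma 4.2, with $z_*=2\epsilon/\eta$. Choose $\delta>0$ so small that $2\delta a\le\eta z/(4C_G)$ on $[0,T]$. Let $v_0$ satisfy (3.5) at $(0,x_0)$.

The set $f(0,x_0,U)$ is bounded. Hence there are finitely many points $u_j\in U$, a measurable partition $(S_j)$ of $[0,T]$, and numbers $\pi_j\ge0$ with sum one, such that

$$
v_0=\sum_j\pi_jf(0,x_0,u_j),\qquad|f(0,x_0,\hat u(s))-f(0,x_0,u_j)|\le\delta\quad\text{on }S_j .
$$

Define

$$
\lambda_j:=(\chi-\mathcal K1)\,\pi_j+\mathcal K\mathbb 1_{S_j}.
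$$

By Lemma 4.2(ii), $\lambda_j\ge0$ and $\sum_j\lambda_j=\chi\le1$. The process of Section 7.1 therefore satisfies $\tilde d(u,\hat u)\le\int_0^T\chi\,dt\le C\Lambda_\alpha(\epsilon)$.

For $s\le t$ and every $u'\in U$, we have $|f(s,\hat X(s),u')-f(0,x_0,u')|\le\omega(t)+LMa(t)$. Since $\mathcal K$ is positive and uses only the past,

$$
\sum_j\lambda_jf(\cdot,\hat X,u_j)=(\chi-\mathcal K1)v_0+\mathcal K\hat v+e,\qquad|e|\le\chi\,(\delta+2\omega+2LMa).
$$

The bracket in (7.1) is thus $\chi(v_0-\hat v)-\mathcal K(v_0-\hat v)+e$. Lemma 4.2(i) gives

$$
Z=\chi\,(x_0-\hat X)+z\,v_0+R_1, \tag{7.2}
$$

where

$$
|R_1|\le\frac{\eta}{4C_G}z+2I^\alpha[\chi\omega]+2LMI^\alpha z+LI^\alpha|Z| .
$$

The functions $z$ and $\omega$ are nondecreasing. Hence $I^\alpha z\le az$ and, by Lemma 4.2(iii),

$$
I^\alpha[\chi\omega]\le\frac{\pi\alpha}{\sin\pi\alpha}\,\omega z. \tag{7.3}
$$

The first two terms of (7.2) have total norm at most $2Mz$. Lemma 2.1 now gives $|Z|\le Cz\le C\epsilon$. Inserting this in the bound for $R_1$, we get

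$$
|R_1|\le\Big(\frac\eta{4C_G}+o(1)\Big)z .
$$

Here and below, $o(1)$ tends to zero as $t\downarrow0$, uniformly in $\epsilon$, in $i$ and in the process.

If $G_i(0,x_0)<-\eta$, then $G_i(t,X(t))<0$ for small $t$, uniformly, by (2.1). Otherwise put $\nu=\partial_xG_i(0,x_0)$, so that $\nu v_0<-\eta$. Both $X(t)$ and $\hat X(t)$ lie within $Ma(t)$ of $x_0$. The uniform continuity of $\partial_xG_i$ gives

$$
G_i(t,X)=G_i(t,\hat X)+\nu Z+o(1)z,
$$

$$
\chi\,\nu(x_0-\hat X)=\chi\,\big(G_i(t,x_0)-G_i(t,\hat X)\big)+o(1)z .
$$

By (3.3), $\chi G_i(t,x_0)\le\chi\kappa_0t=o(1)z$. Combining these relations with (7.2), we find $t_1>0$ such that

$$
G_i(t,X(t))\le(1-\chi(t))\,\epsilon-\frac\eta2z(t),\qquad t\le t_1 .
$$

At each time, either $\chi=1$ or $z=2\epsilon/\eta$. In both cases the right side is nonpositive. ∎

### 7.3. Variational analysis II: An inward variation

**Proposition 7.2.** *There are $b_0>0$ and $C$ with the following property. If $d(\hat X)\le\eta$ and $0<b\le b_0$, then some process $(X,u)$ from $x_0$ satisfies $\|X-\hat X\|_\infty+\tilde d(u,\hat u)\le Cb$ and*

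$$
g(t,X(t))\le d(\hat X;t)-\frac\eta8\,b\,a(t),\qquad t\in[0,T]. \tag{7.4}
$$

*Proof.* **Step 1: Selection.** Enumerate all tuples consisting of $n+1$ points from a countable dense subset of $U$ and rational convex weights. By Carathéodory's theorem and the strict inequality in (3.5), at each time $s$ some tuple yields a vector satisfying (3.5) at $(s,\hat X(s))$. Choose the first such tuple. The choice is measurable, since the maximum over $i$ in (3.5) is upper semicontinuous in $(t,x,w)$. We obtain controls $u_j$ and measurable convex weights $\pi_j$ such that

$$
w(s):=\sum_j\pi_j(s)f(s,\hat X(s),u_j(s))
$$

satisfies (3.5) at $(s,\hat X(s))$ for every $s$.

**Step 2: One spike.** Put

$$
\varrho(r):=2\kappa M^2a(r\wedge T)^2+\kappa_0\,(r\wedge T).
$$

For this function, direct integration shows that the limit in Lemma 4.1(ii) is $\mathfrak m$. Using also (2.1), choose $h_0>0$ such that $\int\varrho p_h\le(\mathfrak m+\eta/4)a(h)$ for $h\le h_0$, and such that for $|t-s|\le h_0$ and all $i$,

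$$
|G_i(t,\hat X(t))-G_i(s,\hat X(s))|\le\frac\eta2,\qquad M\,|\partial_xG_i(t,\hat X(t))-\partial_xG_i(s,\hat X(s))|\le\frac\eta4 .
$$

Fix $t>0$ and $i$ with $G_i(t,\hat X(t))\ge-\eta/2$. Write

$$
\nu:=\partial_xG_i(t,\hat X(t)),\qquad D:=d(\hat X;t)-G_i(t,\hat X(t))\ge0 .
$$

By (3.3) and (2.1), $\nu(\hat X(t-r)-\hat X(t))\le D+\varrho(r)$ for all $r>0$, where $\hat X=x_0$ at negative times. For $h\le h_0\wedge t$, formula (4.1) therefore gives

$$
-\nu I^\alpha[\mathbb 1_{(t-h,t]}\hat v](t)\le D+(\mathfrak m+\eta/4)\,a(h).
$$

On $(t-h,t]$ we also have $\nu w\le-\mathfrak m-3\eta/4$. Define

$$
S(h):=\nu I^\alpha[\mathbb 1_{(t-h,t]}(w-\hat v)](t).
$$

For $h>h_0$ we use the trivial bound $S(h)\le2MC_Ga(h)$. With $C_1=(2MC_G+\eta/2)a(T)$, we obtain

$$
S(h)\le D-\frac\eta2a(h)+C_1\mathbb 1_{\{h>h_0\}},\qquad0<h\le t. \tag{7.5}
$$

**Step 3: Superposition.** Choose $N\ge1/h_0$ so large that

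$$
C_1e^{-Nh_0}\le\frac{\eta}{4e}\,a(1/N),\qquad LN^{-\alpha}\le\min\Big\{\frac12,\frac{\eta}{192MC_G}\Big\}.
$$

Put $\mu(s):=be^{Ns}$ and $y:=I^\alpha\mu$, with $b_0\le e^{-NT}$, so that $\mu\le1$. For $s\le t$,

$$
\mu(s)=\mu(t)\int_0^\infty Ne^{-Nh}\,\mathbb 1_{\{s>t-h\}}\,dh .
$$

It follows that

$$
\nu I^\alpha[\mu(w-\hat v)](t)=\mu(t)\int_0^\infty Ne^{-Nh}S(h\wedge t)\,dh,\qquad y(t)=\mu(t)\int_0^\infty Ne^{-Nh}a(h\wedge t)\,dh .
$$

The last term of (7.5) contributes only if $t>h_0$, and in that case $y(t)\ge\mu(t)a(1/N)/e$. By the choice of $N$,

$$
\nu I^\alpha[\mu(w-\hat v)](t)\le\mu(t)D-\frac\eta4\,y(t). \tag{7.6}
$$

**Step 4: The perturbed trajectory.** Apply Section 7.1 with $\lambda_j=\mu\pi_j$. Since $y\ge ba$, we can take $\delta$ with $\delta a\le\min\{M,\eta/(32C_G)\}\,y$.

From $I^\alpha\mu\le N^{-\alpha}\mu$ we get $I^\alpha y\le N^{-\alpha}y$. The number $Q:=\sup_{t>0}|Z|/y$ is finite because $|Z|\le2Ma$. By (7.1), $Q\le3M+Q/2$. Hence

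$$
|Z|\le6My\le Cb,\qquad|R|\le\frac{\eta}{16C_G}\,y .
$$

Also $\tilde d(u,\hat u)\le\int_0^T\mu\,dt\le Cb$.

If $b_0$ is small, then $|G_i(t,X)-G_i(t,\hat X)-\nu Z|\le\eta y/16$. For the pairs $(t,i)$ of Step 2, we conclude from (7.6) that

$$
G_i(t,X(t))\le G_i(t,\hat X(t))+\mu(t)D-\frac\eta8y(t)\le d(\hat X;t)-\frac\eta8\,b\,a(t).
$$

For the other pairs with $t>0$, we have $G_i(t,X(t))\le-\eta/2+Cb$. This gives the same bound after decreasing $b_0$. At $t=0$, (7.4) is immediate. ∎

### 7.4. Proof of Theorem 5.1 (i)

First apply the control $\hat u$ from the initial state $x_0$. By Lemma 2.1, this changes the trajectory and its violation by at most $C\epsilon$. We may therefore assume that $\hat X(0)=x_0$.

There is a process $(X^1,u^1)$ from $x_0$ with

$$
d(X^1;t_1)=0,\qquad d(X^1)\le C_2\epsilon,\qquad\|X^1-\hat X\|_\infty+\tilde d(u^1,\hat u)\le C\epsilon .
$$

If $\omega(t)\to0$, this follows from Proposition 7.1. If $g(0,\cdot)<0$ on $\mathcal X_0$, the process $(\hat X,\hat u)$ itself qualifies, with $t_1$ small, by (2.1).

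Apply Proposition 7.2 to $(X^1,u^1)$ with $b=16C_2\epsilon/(\eta\,a(t_1))$. This is allowed when $\epsilon\le\epsilon_0$, for a fixed $\epsilon_0>0$. Considering $t\le t_1$ and $t>t_1$ separately in (7.4), we obtain

$$
g(t,X(t))\le-\frac{\eta}{16}\,b\,a(t),\qquad t\in[0,T].
$$

This proves the assertion for $\epsilon\le\epsilon_0$.

The argument works on each shorter interval $[0,T']$, with the same constants. By (2.1), there is $h_1>0$ such that any continuation of a process feasible on $[0,T']$ has violation at most $\epsilon_0$ up to time $(T'+h_1)\wedge T$. Starting from $T'=0$, we alternately continue and repair. After finitely many steps we obtain a process from $x_0$ with $g<0$ on $(0,T]$. For $\epsilon>\epsilon_0$, this process satisfies (5.1) once $C$ is enlarged. ∎

### 7.5. Proof of Theorem 5.1 (ii)

We check that the constants above can be chosen independently of $\alpha\in[1/2,1)$. In this range $h\le a(h)\le2\sqrt h$ for $h\le1$, and $a(T)$ and $E_\alpha(LT^\alpha)$ are bounded. Since $\kappa=\kappa_0=0$, the function $\varrho$ and the term $\chi\kappa_0t$ vanish. Hence $h_0$, $N$, $b_0$ and $h_1$ can be chosen uniformly. The parameter $\delta$ enters no constant.

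The only other dependence on $\alpha$ is in (7.3). For $s\le t/2$ we have $k(t-s)\chi(s)\le k(s)\chi(s)\le z(t)/s$. For $t/2\le s\le t$ we have $\chi(s)\le2\chi(t)$. Thus (7.3) can be replaced by

$$
I^\alpha[\chi\omega](t)\le\Big(2\omega(t)+\int_0^t\frac{\omega(s)}s\,ds\Big)z(t).
$$

The factor in parentheses is bounded and tends to zero with $t$. So $t_1$, $\epsilon_0$ and the constant in Proposition 7.1 are uniform too.

Finally, $\Lambda_\alpha(\epsilon)\ge c\min\{\epsilon,1\}$ and $\Lambda_\alpha(C\epsilon)\le C\Lambda_\alpha(\epsilon)$ for $C\ge1$. Adding the contributions of the two propositions gives (5.2). ∎

### 7.6. Proofs of the corollaries

*Corollary 5.1.* Intersect $K$ with a ball whose interior contains $\mathcal B$ and the projection of $\mathcal B$ onto $K$. Let $h_K$ be the support function of the resulting compact set, and put

$$
G_\nu(x)=\langle\nu,x\rangle-h_K(\nu),\qquad|\nu|=1 .
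$$

On $\mathcal B$ we have $g^+=\operatorname{dist}(\cdot,K)$, and $g<0$ exactly on $\operatorname{int}K$. The active indices at $x\in\partial K\cap\mathcal B$ are the unit outward normals. Moreover, $w\in\operatorname{int}T_K(x)$ means that $\langle\nu,w\rangle<0$ for all of them. Since $\mathfrak m=0$, Remark 3.1 and Theorem 5.1(i) apply. ∎

*Corollary 5.2.* The costs of two processes differ by at most $C(\|X-\hat X\|_\infty+\tilde d(u,\hat u))$. Theorem 5.1 therefore gives

$$
W(x_0)\le J(\hat X,\hat u)+C\big(d(\hat X)+|x_0-\hat X(0)|\big)
$$

for every process $(\hat X,\hat u)$. This proves (i) and (ii). If (3.2) holds on a grid of mesh $h\le1$, then $d(\hat X)\le Ch^\alpha$ by (2.1) and (3.3), which proves (iii). ∎

### 7.7. Proof of Theorem 5.2

A closed set with nonempty interior is convex if it has a supporting hyperplane at every boundary point. Since $K$ is not convex and is the closure of its interior, there are $x_1\in\partial K$ and $x_0\in\operatorname{int}K$ with

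$$
\langle\nabla G(x_1),x_1-x_0\rangle<0 .
$$

The interior of $K$ is connected. Hence there is a smooth embedding $c:[0,2]\to\mathbb R^n$, affine near $0$, with

$$
c(0)=x_0,\qquad c([0,1))\subset\operatorname{int}K,\qquad c(1)=x_1,\qquad c((1,2])\cap K=\emptyset .
$$

We traverse this arc quickly at first, and slowly near $x_1$. For small $\delta>0$, choose $\varsigma:[0,T]\to[0,2]$ that is a positive multiple of $t^\alpha$ near $0$, is smooth with positive derivative on $(0,T]$, and satisfies $\varsigma(T/2)=1$ and $\varsigma'\le\delta$ on $[\delta,T]$. Put

$$
Y=c\circ\varsigma,\qquad v={}^CD^\alpha Y=I^{1-\alpha}Y' .
$$

Then $v$ is constant near $0$ and smooth on $(0,T]$, and $Y(T)\notin K$.

The length of $Y$ is bounded independently of $\delta$, and $Y(\delta)=x_1+O(\delta)$. Splitting the integral that defines $v(T/2)$ at $\delta$, we obtain

$$
v(T/2)=\frac{(T/2)^{-\alpha}}{\Gamma(1-\alpha)}\,(x_1-x_0)+O(\delta).
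$$

Fix $\delta$ so small that $\langle\nabla G(x_1),v(T/2)\rangle<0$.

The rule $Y(t)\mapsto v(t)$ defines a smooth field on the embedded arc $Y([0,T])$. Extend it to $f_1\in C_c^\infty(\mathbb R^n;\mathbb R^n)$. The arc meets $\partial K$ only at $x_1$, so there is a nonnegative $\psi\in C_c^\infty(\mathbb R^n)$ that vanishes on the arc and is positive on $\partial K\setminus\{x_1\}$. Set

$$
f_0=f_1-A\psi\nabla G .
$$

We have $\langle\nabla G,f_1\rangle<0$ near $x_1$. By compactness, $\langle\nabla G,f_0\rangle<0$ on all of $\partial K$ when $A$ is large, and (i) follows for small $r$.

The curve $Y$ solves ${}^CD^\alpha Y=f_0(Y)$. By Lemma 2.1, every controlled trajectory from $x_0$ stays within $Cr$ of $Y$. Since $Y(T)\notin K$, (ii) also holds for small $r$. ∎

## 8. Conclusions

For a Caputo system of order $\alpha<1$ with a convex running constraint and dynamics uniformly continuous in time, inward pointing makes the violation control the Ekeland distance to the feasible processes linearly. The classical logarithmic loss at corners survives only as the growth of the constant when $\alpha\uparrow1$. On nonconvex sets, the pull toward the past can defeat an inward velocity, and a margin of the size (3.4) is needed in general.

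Our repair moves the terminal state by $O(\epsilon)$, so it does not preserve the terminal constraints allowed in [1]. Including them requires a controllability hypothesis, which we have not studied. We also leave open the case of re-entrant corners and the best constant in the curvature term of the margin.

## References

1. J. Moon, The Pontryagin type maximum principle for Caputo fractional optimal control problems with terminal and running state constraints, *AIMS Math.*, 2025.
2. M. Bergounioux, L. Bourdin, Pontryagin maximum principle for general Caputo fractional optimal control problems with Bolza cost and terminal constraints, *ESAIM: COCV*, **26** (2020), 35.
3. J. Moon, Maximum principle for state-constrained optimal control problems of Volterra integral equations having singular and nonsingular kernels, arXiv:2203.05165.
4. H. M. Soner, Optimal control with state-space constraint I, *SIAM J. Control Optim.*, **24** (1986), 552–561.
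5. H. Frankowska, F. Rampazzo, Filippov's and Filippov–Ważewski's theorems on closed domains, *J. Differ. Equations*, **161** (2000), 449–478.
6. P. Bettiol, A. Bressan, R. Vinter, On trajectories satisfying a state constraint: $W^{1,1}$ estimates and counterexamples, *SIAM J. Control Optim.*, **48** (2010), 4664–4679.
7. P. Bettiol, A. Bressan, R. Vinter, Estimates for trajectories confined to a cone in $\mathbb R^n$, *SIAM J. Control Optim.*, **49** (2011), 21–41.
8. A. Bressan, G. Facchi, Trajectories of differential inclusions with state constraints, *J. Differ. Equations*, **250** (2011), 2267–2281.
9. P. Bettiol, H. Frankowska, R. B. Vinter, $L^\infty$ estimates on trajectories confined to a closed subset, *J. Differ. Equations*, **252** (2012), 1912–1933.
10. H. Frankowska, M. Mazzola, On relations of the adjoint state to the value function for optimal control problems with state constraints, *NoDEA*, **20** (2013), 361–383.
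11. E. Girejko, D. Mozyrska, M. Wyrwas, A sufficient condition of viability for fractional differential equations with the Caputo derivative, *J. Math. Anal. Appl.*, **381** (2011), 146–154.
12. O. Cârjă, T. Donchev, M. Rafaqat, R. Ahmed, Viability of fractional differential inclusions, *Appl. Math. Lett.*, **38** (2014), 48–51.
13. M. I. Gomoyunov, Fractional derivatives of convex Lyapunov functions and control problems in fractional order systems, *Fract. Calc. Appl. Anal.*, **21** (2018), 1238–1261.
14. P. Sopasakis, Sampled-data optimal control of linear fractional-order systems, arXiv:2609.12961.
15. S. G. Samko, A. A. Kilbas, O. I. Marichev, *Fractional integrals and derivatives: Theory and applications*, Gordon and Breach, 1993.
16. H. Ye, J. Gao, Y. Ding, A generalized Gronwall inequality and its application to a fractional differential equation, *J. Math. Anal. Appl.*, **328** (2007), 1075–1081.
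17. J. Bertoin, *Lévy processes*, Cambridge University Press, 1996.
18. A. Dvoretzky, A. Wald, J. Wolfowitz, Relations among certain ranges of vector measures, *Pacific J. Math.*, **1** (1951), 59–74.

## Appendix

### A. Technical lemma

The following is a version of [1, Lemma C.1] for bounded integrands. It allows a variable density, and its error vanishes at the initial time.

**Lemma A.1.** *Let $(\hat X,\hat u)$ be a process, and put $\hat v=f(\cdot,\hat X,\hat u)$. Let $u_1,\dots,u_q$ be controls, and let $\lambda_j\ge0$ be measurable with $\sum_{j=1}^q\lambda_j\le1$. For each $\delta>0$ there is a control $u$ with $\tilde d(u,\hat u)\le\int_0^T\sum_{j=1}^q\lambda_j\,dt$ such that*

$$
\Delta:=f(\cdot,\hat X,u)-\hat v-\sum_{j=1}^q\lambda_j\big(f(\cdot,\hat X,u_j)-\hat v\big)
$$

*satisfies $|I^\alpha\Delta|\le\delta a$ on $[0,T]$.*

*Proof.* Put $u_0=\hat u$, $\lambda_0=1-\sum_{j\ge1}\lambda_j$ and $v_j=f(\cdot,\hat X,u_j)$. Fix $\vartheta\in(0,1)$, and divide $(0,T]$ at the points $(1-\vartheta)^pT$, $p\ge1$. By Lyapunov's convexity theorem in the form of [18], each resulting interval $H$ has a measurable partition $E_0,\dots,E_q$ with

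$$
\int_{E_j}(1,v_j)\,ds=\int_H\lambda_j\,(1,v_j)\,ds,\qquad j=0,\dots,q .
$$

Let $u=u_j$ on $E_j$. The bound on $\tilde d(u,\hat u)$ follows from the first components.

The function $\Delta$ is bounded by $2M$ and has integral zero on each $H$. Hence $|\int_0^s\Delta|\le2M\vartheta s$. Split $I^\alpha\Delta(t)$ at $s=(1-\vartheta)t$. The later part is at most $2Ma(\vartheta t)$. By integration by parts, the earlier part is at most $4M\vartheta t\,k(\vartheta t)\le4Ma(\vartheta t)$. Thus $|I^\alpha\Delta|\le6M\vartheta^\alpha a$, and it remains to take $\vartheta$ small. ∎
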